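\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Bitcoin's Natural Oligopoly: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arnosti and Weinberg explained the concentration of Bitcoin mining with a game in which each of $n\ge2$ miners buys computing power $q_i\ge0$ at unit cost $c_i>0$, and earns the share $q_i^\alpha/\sum_j q_j^\alpha$ of a fixed prize, where $\alpha\ge1$. We give short, self-contained proofs of their two main results, at full strength.
\begin{itemize}
\item If miners $i$ and $j$ both invest in a pure-strategy equilibrium, then the share of miner $i$ is at least $1-\frac1\alpha\frac{c_i}{c_j}$. The original proof first ranks the miners, by analyzing an auxiliary function, and then splits into cases. We replace these steps with one application of Bernoulli's inequality.
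\item If $\alpha=1$, there is exactly one pure-strategy equilibrium, described by a cost threshold. Here we keep the classical reduction to total investment, and obtain necessity and sufficiency together by completing a square.
\end{itemize}
\end{abstract}

\section{Introduction}\label{sec:intro}

Anyone may mine Bitcoin, yet a few organizations have come to do much of the mining. Arnosti and Weinberg~\cite{AW19} traced this to two causes: some miners pay less for computing power than others, and large operations get more out of each unit. Their most general concentration bound, Theorem~\ref{thm:bound} below, measures both effects at once. In a pure-strategy equilibrium of their model, a participant whose unit cost is a fraction $r$ of another participant's holds at least $1-r/\alpha$ of the market, where $\alpha\ge1$ measures returns to scale.

The obstacle to proving this is that, for $\alpha>1$, a miner's marginal revenue is not monotone in her size. The first-order conditions alone therefore do not say whether the cheaper of two participants is the larger. The proof in~\cite{AW19} settles that question first, and most of its work goes into doing so. The point of this note is that the question can be skipped. The bound follows in one line from the first-order conditions of the two miners and the fact that neither is losing money.

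\subsection{What is the Mining Game?}\label{sec:model}

Fix $n\ge2$ miners with unit costs $0<c_1\le\dots\le c_n$, and an exponent $\alpha\ge1$. The miners simultaneously pick investments $q_i\ge0$. The \emph{market share} and the \emph{utility} of miner $i$ are
\[
x_i=\frac{q_i^\alpha}{\sum_j q_j^\alpha},\qquad U_i=x_i-c_iq_i,
\]
and all shares are zero if nobody invests. Miner $i$ \emph{participates} if $q_i>0$. As in~\cite{AW19}, \emph{equilibrium} means pure-strategy Nash equilibrium, the case $\alpha=1$ is called the \emph{proportional model}, and the general case is called the \emph{economies of scale (EoS) model}.

\subsection{Overview of Results}

Theorems~\ref{thm:unique} and~\ref{thm:bound} are the theorems with the same numbers in the arXiv version of~\cite{AW19}. Our proofs do not depend on each other or on any result about contests.

Section~\ref{sec:proportional} finds the unique equilibrium of the proportional model (Theorem~\ref{thm:unique}). We let each miner choose the total investment rather than her own. Her utility is then a constant minus a square, so no derivatives or concavity checks are needed.

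Section~\ref{sec:eos} contains our main contribution, the proof of Theorem~\ref{thm:bound}. The theorem amounts to the inequality $c_jq_i\le x_i$ for participants $i$ and $j$: \emph{each participant could pay any other participant's price for her equipment and still avoid a loss}. Bernoulli's inequality gives
\[
\frac{c_jq_i}{x_i}\ \le\ (1-x_j)+\Bigl[\alpha(1-x_j)\Bigr]\Bigl[\frac{1-1/\alpha}{x_i}\Bigr]x_j .
\]
The first bracket is at most $1$ because $j$ is not losing money, and the second is at most $1$ because $i$ is not. Hence the right side is at most $1$.

\section{Related Work}

The relevant earlier work comes from two places: the theory of contests, which supplies the model and the standard tools, and its applications to cryptocurrencies.

\subsection{Contests}

The game is Tullock's~\cite{Tul80}. Hillman and Riley~\cite{HR89} determined who participates when $\alpha=1$. The idea of expressing each share through the aggregate, and then requiring the shares to sum to one, is classical; see Szidarovszky and Okuguchi~\cite{SO97} and Cornes and Hartley~\cite{CH05}. D\'iaz-Garc\'ia, Paarporn and Marden~\cite{DPM26} give a brief recent derivation of the formula in Theorem~\ref{thm:unique} along these lines, starting from first-order conditions. We borrow this aggregation step, and completing the square is of course a standard device. Our saving in Theorem~\ref{thm:unique} is accordingly modest: the candidate equilibrium needs no separate verification.

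Cornes and Hartley also treat increasing returns, where a participant's share cannot fall below $1-1/\alpha$; see the account in He et al.~\cite[Section~3]{HYY24}. That analysis rests on the monotonicity of the share defined implicitly by the first-order condition.

\subsection{Cryptocurrencies}

The closest work is~\cite{AW19} itself, which contains the simplest earlier proof of Theorem~\ref{thm:bound} that we know. That proof has four steps.
\begin{enumerate}
\item Derive the first-order condition and the minimum share $1-1/\alpha$ (their Lemma~3 and Corollary~4).
\item Differentiate $f(x)=x^{1-1/\alpha}(1-x)$, locate its critical point, and check that $f$ decreases beyond the minimum share.
\item Conclude that cheaper participants invest more (their Proposition~1).
\item Split according to whether $c_i\le c_j$, and in the main case use this ranking to estimate a ratio of first-order conditions.
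\end{enumerate}
The same monotonicity underlies the recent equilibrium analysis of Li, Wang and Cartlidge~\cite{LWC26} for a wider family of contests: in the present model, their function $\Phi$ is $1/(\alpha f)$.

We keep step~1, which we reprove, and the idea of comparing two first-order conditions. Steps~2--4 become the single line~\eqref{eq:main}, with no auxiliary function, ranking or case distinction.

\section{Proportional Rewards}\label{sec:proportional}

Throughout this section $\alpha=1$. For $c>0$, let
\[
X(c)=\sum_i\max(1-c_i/c,\,0).
\]
This continuous function is zero up to $c_1$, and from there increases strictly toward $n\ge2$. So exactly one number $c^*$ satisfies $X(c^*)=1$.

\begin{theorem}[\cite{AW19}]\label{thm:unique}
The proportional model has exactly one equilibrium. Its investments and market shares are
\[
q_i=\frac1{c^*}\max(1-c_i/c^*,\,0),\qquad x_i=\max(1-c_i/c^*,\,0).
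\]
\end{theorem}

\begin{corollary}[\cite{AW19}]\label{cor:prop}
If miner $j$ participates in the equilibrium of the proportional model, then $x_i\ge1-c_i/c_j$ for every miner $i$.
\end{corollary}

\begin{proof}
Participation means $c_j<c^*$, so $x_i\ge1-c_i/c^*\ge1-c_i/c_j$.
\end{proof}

\begin{example}
Four miners with costs $3,4,5,7$ have $c^*=6$, and their shares are $\frac12,\frac13,\frac16,0$.
\end{example}

\subsection{Proof of Theorem~\ref{thm:unique}}

\begin{proof}
Fix a miner $i$. Let $R$ be the combined investment of her rivals, and let $Q=R+q_i$ be the total. If $R=0$ she has no best response, since her utility has supremum $1$ and never attains it. In particular, $Q>0$ in any equilibrium. If $R>0$, choosing $q_i\ge0$ is the same as choosing $Q\ge R$, and
\[
U_i=1-\frac RQ-c_i(Q-R)=\Bigl(1-\sqrt{c_iR}\Bigr)^2-\Bigl(\sqrt{c_iQ}-\sqrt{R/Q}\Bigr)^2 .
\]
The difference $\sqrt{c_iQ}-\sqrt{R/Q}$ increases strictly with $Q$ and vanishes at $Q=\sqrt{R/c_i}$. So she is best responding if and only if
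\[
Q=\max\bigl(R,\sqrt{R/c_i}\bigr),\qquad\text{or equivalently}\qquad R=\min\bigl(Q,\,c_iQ^2\bigr).
\]
(Both say that $R\le Q$ and $R\le c_iQ^2$, with at least one equality.) When $Q>0$, the second equation also rules out $R=0$. Substituting $R=Q-q_i$, we see that a profile with total $Q>0$ is an equilibrium if and only if
\begin{equation}\label{eq:prop}
q_i=Q\max(1-c_iQ,\,0)\qquad\text{for all }i.
\end{equation}
For any number $Q>0$, the investments given by~\eqref{eq:prop} add up to $Q\,X(1/Q)$. This equals $Q$ exactly when $Q=1/c^*$, which proves existence, uniqueness and the formulas.
\end{proof}

\section{Economies of Scale}\label{sec:eos}

We now allow any $\alpha\ge1$, and turn to the main theorem.

\begin{theorem}[\cite{AW19}]\label{thm:bound}
If miners $i$ and $j$, not necessarily distinct, both participate in an equilibrium of the EoS model, then
\[
x_i\ \ge\ 1-\frac1\alpha\cdot\frac{c_i}{c_j}.
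\]
\end{theorem}

\begin{remark}
The case $i=j$ gives each participant a share of at least $1-1/\alpha$. Shares sum to one, so for $\alpha>1$ no equilibrium has more than $\alpha/(\alpha-1)$ participants.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:bound}}

Write $\beta=1-1/\alpha\in[0,1)$. The concave function $t^\beta$ lies below its tangent at $t=1$, which is Bernoulli's inequality:
\begin{equation}\label{eq:bernoulli}
t^\beta\le\frac1\alpha+\beta t\qquad(t>0).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
For each participant $k$, let $s_k=c_kq_k/x_k>0$ be the fraction of her revenue that she spends. Her investment is an interior maximum, so $\partial U_k/\partial q_k=\alpha x_k(1-x_k)/q_k-c_k$ is zero. She could also earn zero by not investing, so $c_kq_k\le x_k$. Thus
\begin{equation}\label{eq:foc}
s_k=\alpha(1-x_k)\le1,\qquad\text{and hence}\qquad\beta\le x_k .
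\end{equation}
Since $\frac{x_j/q_j}{x_i/q_i}=(q_j/q_i)^{\alpha-1}=(x_j/x_i)^\beta$, applying \eqref{eq:bernoulli} and then~\eqref{eq:foc} gives
\begin{equation}\label{eq:main}
\frac{c_j}{c_i}\,s_i
\ =\ s_j\Bigl(\frac{x_j}{x_i}\Bigr)^{\beta}
\ \le\ \frac{s_j}{\alpha}+s_j\cdot\frac{\beta}{x_i}\cdot x_j
\ \le\ (1-x_j)+x_j\ =\ 1 .
\end{equation}
Therefore $\alpha(1-x_i)=s_i\le c_i/c_j$, as claimed.
\end{proof}

The proof is complete, but inequality~\eqref{eq:bernoulli} has one more use. Unlike Corollary~\ref{cor:prop}, Theorem~\ref{thm:bound} assumes that miner $i$ participates. Arnosti and Weinberg show that this assumption is needed with the following equilibria (their Example~3), which they verify in an appendix through the second derivative of the utility. Bernoulli's inequality verifies them directly.

\begin{example}\label{ex:out}
Let $n>m\ge2$ be integers and let $\alpha=m/(m-1)$. Give miner $1$ the cost $c_1=(1-1/m)^{1/\alpha}<1$, and every other miner the cost $1$. If $m$ of the miners with cost $1$ invest $1/m$ each and nobody else invests, the result is an equilibrium. Its participants meet the bound of Theorem~\ref{thm:bound} with equality, while $x_1=0<1-c_1/\alpha$.
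\end{example}

\begin{proof}
Every miner has utility zero, and each participant has share $1/m=\beta$. Suppose a miner invests $u/m>0$ against $k$ rivals who invest $1/m$ each. Taking $t=(m-1)u^\alpha/k$ in~\eqref{eq:bernoulli} and rearranging bounds her revenue:
\[
\frac{u^\alpha}{u^\alpha+k}\ \le\ \Bigl(\frac{m-1}{k}\Bigr)^{1/\alpha}\cdot\frac um .
\]
For a participant, $k=m-1$ and the right side equals her expense. For any other miner, $k=m$ and the right side is $c_1u/m$, which is at most her expense. So no deviation is profitable.
\end{proof}

\section{Conclusions and Discussion}\label{sec:conclusions}

Theorem~\ref{thm:bound} says that, among equilibrium participants, the lowest revenue per unit of equipment is at least the highest cost per unit. In this form it does not matter which of two miners is larger or cheaper, and one tangent line handles every pair.

The proof also shows how little of the equilibrium is involved. It needs only that miners $i$ and $j$ satisfy their first-order conditions and make no loss. The bound therefore holds for any two participants who are best responding, however the rest of the market behaves. Like the original, it makes no claim that an equilibrium exists when $\alpha>1$, and it does not address mixed strategies.

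\end{document}
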